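# On a Semiparametric Variance Function Model with a Rough Mean: Sharp Rates and the Effect of Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed design regression with $m\ge1$ responses at each of $n$ points. The mean is nonparametric, the variance is a parametric function of the mean, and the error laws are unknown. For $m=1$, Müller and Zhao (1995) obtained root-$n$ asymptotically normal estimates of the parameter, assuming a twice differentiable mean and more than eight moments. We allow any design and any mean of bounded $1/\alpha$-variation, in particular any $\alpha$-Hölder mean. We assume smooth links, known compact ranges for the mean and the parameter, uniformly integrable fourth powers of the errors, and a rank condition. An estimator built from osculating algebraic curves then has rate $n^{-1/2}+n^{-\alpha m(m+3)/2}$, and a version of it is asymptotically normal without bias when $\alpha>1/\{m(m+3)\}$. If the design points are separated and a Wronskian does not vanish, neither the rate nor the threshold can be improved. The algebraic conditions hold generically, for every $m$, in the exponential and power-of-the-mean models. For $m=1$ and $\alpha>1/4$, a weighted version is asymptotically efficient under continuity and nondegeneracy conditions on the first four moments. A test for heteroscedasticity is derived.

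*Key words and phrases.* Efficiency, Hermite–Padé approximation, minimax rate, osculating curve, power-of-the-mean model, replication, U-statistic.

## 1. Introduction

The variance of a response often depends on its mean. Suppose that $m\ge1$ responses are recorded at each of $n$ fixed points,
$$y_{ij}=g(t_i)+\delta_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1.1}$$
The function $g$ is unknown. The errors are independent and centred, and their variance $\sigma^2(t_i)$ satisfies
$$G(\sigma^2(t))=\sum_{l=0}^{p-1}\theta_lH_l(g(t)) \tag{1.2}$$
with known links $G$ and $H_l$. The parameter of interest is $\beta=(\theta_0,\dots,\theta_{p-1})^T$, and $m$ stays fixed as $n\to\infty$.

This model was introduced for $m=1$ by Müller and Zhao (1995). Their main result, Theorem 4.3, shows that a least squares fit of (1.2) to kernel estimates is root-$n$ asymptotically normal. It requires $g\in\mathscr C^2$, a design generated by a positive Lipschitz density, and error moments of order greater than eight. Its optimal weights depend on unknown quantities.

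We determine how much smoothness of $g$ such a conclusion needs. Put
$$N=m(m+3)/2,$$
and let $\alpha\in(0,1]$ be the smoothness of $g$. Under the conditions of Section 2, which include smooth links and a rank condition, $\beta$ can be estimated at rate $n^{-1/2}+n^{-N\alpha}$, and with a centred normal limit if $\alpha>1/(2N)$ (Theorem 4.1). The design is arbitrary, $g$ may have jumps, and four moments suffice. For separated designs and a nonvanishing Wronskian, both statements are sharp (Theorem 4.2). The critical exponents for $m=1,2,3,4$ are therefore
$$1/4,\qquad 1/10,\qquad 1/18,\qquad 1/28 .$$
For $m=1$ and $\alpha>1/4$ we also attain the efficiency bound, provided that the moment functions are continuous and nondegenerate (Theorem 4.3).

The exponent $1/4$ is familiar from variance estimation without a link. Wang, Brown, Cai and Levine (2008) showed that on an equidistant design an $\alpha$-Hölder mean contributes $n^{-4\alpha}$ to the minimax squared error. Kotekal and Kundu (2023) found the same term in heteroscedasticity testing. Random designs were studied by Shen, Gao, Witten and Han (2020) and, for a constant variance, by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). Tong, Ma and Wang (2013) treated efficiency for a constant variance, and Lian, Liang and Carroll (2015) treated variance models of single-index form. With few replicates and unrelated means, fitting (1.2) is an errors-in-variables problem. See Carroll and Wang (2008), and Wang, Ma and Carroll (2009) for quadratic variance functions. We know of no earlier determination of the minimax rate in the general model (1.2), or of its dependence on $m$.

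The usual way to reduce bias with $m$ independent copies is to estimate a Taylor polynomial of degree $m$ without bias. Bonhomme, Jochmans, Newey and Weidner (2026) give a general theory of this kind. Applied to the variance function, it leaves a remainder of order $m+1$. Our construction uses the fact that each response gives an unbiased estimate $(y,y^2)$ of a *point in the plane*, which by (1.2) lies on a curve. From $m$ responses we can estimate every bivariate polynomial of degree $m$ at this point. These polynomials form a space of dimension $N+1$, so one of them vanishes to order $N$ along the curve. It is the equation of the classical osculating curve of degree $m$ [see Ghys, Tabachnikov and Timorin (2013)].

We combine this observation with several known devices. Estimating functions that are insensitive to a nuisance parameter to high order appear in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Correcting a pilot estimate by U-statistics follows Birgé and Massart (1995) and Robins, Li, Tchetgen and van der Vaart (2008). Sample splitting is used as in Schick (1986). The lower bound uses moment matching, as in Wang et al. (2008), and response laws that depend polynomially on their parameters, as in Aronow and Lopatto (2026).

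Three examples illustrate the results.

(A) Single responses follow a power-of-the-mean model, and the mean is positive and piecewise smooth with unknown jump points. Root-$n$ inference on the power is possible without locating the jumps or selecting a bandwidth.

(B) The variance has the inverse Gaussian form $\theta g^3$ with $\theta,g>0$. With single responses the critical exponent is $1/4$. Measuring in duplicate lowers it to exactly $1/10$.

(C) The variance is $\exp(\theta_0+\theta_1g)$ with $\theta_1\ne0$, and measurements are made in triplicate. If $g$ is nonconstant and avoids finitely many exceptional values, the critical exponent is $1/18$.

Section 2 gives the assumptions and Section 3 the estimators. The main results are in Section 4 and the test is in Section 5. Sections 6 and 7 contain the proofs.

Some limits should be noted. Unlike Müller and Zhao, we assume known compact ranges for $g$ and $\beta$ and an invertible link $G$. Their assumption of $\mathscr C^2$ links is enough for us when $m=1$ and $g$ is Hölder of order above $1/2$ on a regular design; otherwise we use more derivatives of the links. The lower bound concerns unknown error laws, and efficiency is not claimed for $\alpha\le1/4$.

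## 2. The variance function model and its osculating curves

The design $0\le t_1\le\dots\le t_n\le1$ is arbitrary. Write $g_i=g(t_i)$, $H=(H_0,\dots,H_{p-1})^T$ and
$$V(x,b)=G^{-1}(b^TH(x)),\qquad W(x,b)=x^2+V(x,b).$$
Let $V'$ be the derivative in $x$ and $\dot V$ the gradient in $b$. The design, $g$, $\beta$ and the error laws may all depend on $n$, while the links, sets and constants below do not. The results are uniform in this sense.

**(M1)** For each $n$ the errors are independent, with $E\delta_{ij}=0$ and $E\delta_{ij}^2=V(g_i,\beta)$. The variables $\delta_{ij}^4$ are uniformly integrable over $i,j,n$.

**(M2)** The function $g$ takes values in a known compact interval $J$ of positive length. The parameter $\beta$ stays in a compact subset of the interior of a known compact convex set $\mathcal B$. The map $H$ is $\mathscr C^{2N}$ near $J$. The map $G^{-1}$ is $\mathscr C^{2N}$, with nonvanishing derivative, on an open interval containing $\{b^TH(x):x\in J,\ b\in\mathcal B\}$.

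**(M3)** For some $\alpha\in(0,1]$ and $L<\infty$, we have $\sum_k|g(s_k)-g(s_{k-1})|^{1/\alpha}\le L$ for every finite increasing sequence $(s_k)$ in $[0,1]$.

Condition (M3) holds for $\alpha$-Hölder functions, for functions of bounded variation, and for their sums.

To state the rank condition we need the osculating curves. Let $\mathcal P_m$ be the space of polynomials in $(x,w)$ of total degree at most $m$. Fix $(u,b)\in J\times\mathcal B$ and put
$$c_k=\frac{\partial_x^kW(u,b)}{k!},\qquad \xi=x-u,\qquad \omega=w-c_0-c_1\xi .$$
For $P\in\mathcal P_m$, let $[P]_k$ be the $k$th Taylor coefficient at $u$ of $x\mapsto P(x,W(x,b))$. Let $P_0=\omega$, and let $P_1,\dots,P_{N-2}$ be the monomials $\xi^j\omega^l$ with $2\le j+l\le m$. Together with $1$ and $\xi$ they form a basis of $\mathcal P_m$, and $[P_r]_0=[P_r]_1=0$. Define
$$Q_{u,b}=\det\begin{pmatrix}P_0&\cdots&P_{N-2}\\ [P_0]_2&\cdots&[P_{N-2}]_2\\ \vdots&&\vdots\\ [P_0]_{N-1}&\cdots&[P_{N-2}]_{N-1}\end{pmatrix}\in\mathcal P_m . \tag{2.1}$$
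Then $[Q_{u,b}]_k=0$ for $k<N$. The coefficients of $Q_{u,b}$ are polynomials in $u,c_0,\dots,c_{N-1}$, so they are $\mathscr C^{N+1}$ in $(u,b)$. By Taylor's theorem,
$$|Q_{u,b}(x,W(x,b))|\le C|x-u|^N,\qquad x,u\in J,\ b\in\mathcal B. \tag{2.2}$$
Put
$$D(u,b)=\partial_wQ_{u,b}(u,W(u,b)),\qquad \Omega(u,b)=[Q_{u,b}]_N .$$
Thus $D$ is the cofactor of $P_0$ in (2.1), and it is nonzero when the osculating curve is nonsingular at the point of contact. Up to sign, $\Omega$ is the determinant of the map $P\mapsto([P]_0,\dots,[P]_N)$ in the above basis. It is a normalized Wronskian.

For $m=1$ we obtain the tangent line: $Q=\omega$, $D=1$ and $\Omega=c_2$. For $m=2$ we obtain the osculating conic:
$$Q=c_2^3\omega-c_2^4\xi^2-c_2^2c_3\,\xi\omega-(c_2c_4-c_3^2)\,\omega^2,$$
$$D=c_2^3,\qquad \Omega=c_2(c_2^2c_5-3c_2c_3c_4+2c_3^3).$$
In example (B), $c_2>0$, $c_3=\theta$ and $c_4=c_5=0$, so $D$ and $\Omega$ never vanish for $m\le2$.

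Write $D_i=D(g_i,\beta)$ and $\dot V_i=\dot V(g_i,\beta)$.

**(M4)** For large $n$, the smallest eigenvalue of $n^{-1}\sum_iD_i^2H(g_i)H(g_i)^T$ is bounded away from zero.

For $m=1$ this is the discrete form of the rank condition (M9) of Müller and Zhao. The last assumption is used only for efficient weighting.

**(M5)** There are fixed continuous functions $\mu_3,\mu_4$ on $[0,1]\times J$ with $\max_{i,j}|E\delta_{ij}^k-\mu_k(t_i,g_i)|\to0$ for $k=3,4$.

## 3. The estimators

### 3.1. Pilot estimators

Choose integers $M$ and $K$ with
$$2N+2\le M=O(\log n),\qquad K=\lceil Mn^{1/(N+1)}\rceil . \tag{K1}$$
Neither depends on $\alpha$. Partition $\{1,\dots,n\}$ into intervals of lengths between $K$ and $2K$, called *long blocks*. Partition it separately into intervals of lengths between $M$ and $2M$, called *short blocks*. The even and odd indices form two half samples, labelled $s=0,1$.

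For a long block $I$, let $I^s$ be its indices of parity $s$. Divide $I^s$ into $2N+1$ sets whose sizes differ by at most one, and average the responses over each set. Let $\hat u(I,s)$ be the median of these averages, projected onto $J$. This is the familiar median-of-means estimate. Let $\hat w(I,s)$ be the average of the squared responses over $I^s$, and put
$$\tilde\beta^s\in\arg\min_{b\in\mathcal B}\sum_I|I|\,\{\hat w(I,s)-W(\hat u(I,s),b)\}^2 .$$
For $i\in I^s$, set $\hat u_i=\hat u(I,1-s)$ and $\tilde\beta_i=\tilde\beta^{1-s}$. These use only the half sample that does not contain $i$.

### 3.2. The estimating function

Define a linear map $P\mapsto\langle P\rangle_i$ on $\mathcal P_m$ by letting $\langle x^jw^l\rangle_i$ be the average of
$$y_{ir_1}\cdots y_{ir_j}\,y_{ir_{j+1}}^2\cdots y_{ir_{j+l}}^2$$
over distinct $r_1,\dots,r_{j+l}\in\{1,\dots,m\}$. Then $E\langle P\rangle_i=P(g_i,W(g_i,\beta))$. Put
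$$\psi_i(u,b)=\langle Q_{u,b}\rangle_i,\qquad \psi_i^0=\psi_i(g_i,\beta),\qquad \tau_i^2=\operatorname{var}\psi_i^0 .$$
For $m=1$,
$$\psi_i(u,b)=(y_{i1}-u)^2-V(u,b)-V'(u,b)(y_{i1}-u). \tag{3.1}$$

We correct $\psi_i(\hat u_i,b)$ for the error in $\hat u_i$ by using nearby responses. Let $\mathcal S_i$ consist of the indices other than $i$ that have the same short block and parity as $i$. Then $\max(N,M/4)\le|\mathcal S_i|<M$. With $\bar y_l=m^{-1}\sum_jy_{lj}$, define
$$U_{ik}(u)=\binom{|\mathcal S_i|}{k}^{-1}\sum_{A\subset\mathcal S_i,\ |A|=k}\ \prod_{l\in A}(\bar y_l-u),\qquad U_{i0}=1,$$
$$\Psi_i(b)=\sum_{k=0}^N\frac1{k!}\,\partial_u^k\psi_i(\hat u_i,b)\,U_{ik}(\hat u_i). \tag{3.2}$$

### 3.3. Estimators for the parametric component

We use one of two systems of weights.

**(W1)** $\hat q_i=q_i=1$.

**(W2)** Here $m=1$ and (M5) is assumed. Fix $\tau_0>0$. For $i\in I^s$, let $\hat\tau_i^2$ be the average of $\psi_l(\hat u_i,\tilde\beta_i)^2$ over $l\in I^{1-s}$. Put $\hat q_i=1/\max(\hat\tau_i^2,\tau_0^2)$ and $q_i=1/\max(\tau_i^2,\tau_0^2)$.

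Define
$$\hat a_i=\hat q_i\,D(\hat u_i,\tilde\beta_i)\,\dot V(\hat u_i,\tilde\beta_i),\qquad S_n(b)=\frac1n\sum_{i=1}^n\hat a_i\Psi_i(b).$$
The estimator $\hat\beta$ is a zero of $S_n$ in $\mathcal B$ nearest to $\tilde\beta^0$. If there is no zero, put $\hat\beta=\tilde\beta^0$. Ties are resolved measurably.

## 4. Asymptotic properties and optimal rates

Put $a_i=q_iD_i\dot V_i$ and
$$A_n=\frac1n\sum_iq_iD_i^2\dot V_i\dot V_i^T,\qquad B_n=\frac1n\sum_i\tau_i^2a_ia_i^T,\qquad \Sigma_n=A_n^{-1}B_nA_n^{-1}.$$
Call an estimator $\check\beta$ *asymptotically centred normal* if every subsequence has a further subsequence along which $\sqrt n(\check\beta-\beta)$ converges in law to a normal distribution with mean zero.

**THEOREM 4.1.** *Assume* (M1)–(M4) *and* (K1), *and use* (W1) *or* (W2).

(i) *We have $\hat\beta-\beta=O_p(n^{-1/2}+M^{N+1}n^{-N\alpha})$. For constant $M$ the rate is thus $n^{-1/2}+n^{-\alpha m(m+3)/2}$.*

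(ii) *If $\alpha>1/\{m(m+3)\}$ and $M\to\infty$, then*
$$\sqrt n(\hat\beta-\beta)=A_n^{-1}\frac1{\sqrt n}\sum_{i=1}^na_i\psi_i^0+o_p(1). \tag{4.1}$$
*The estimator is asymptotically centred normal, and its limit is $\mathscr N(0,\Sigma)$ whenever $\Sigma_n\to\Sigma$.*

(iii) *Let $m=1$, let $g$ lie in a Hölder ball of order $\alpha>1/2$, and let $\max_i(t_{i+1}-t_i)=O(1/n)$. Keep only the term $k=0$ in* (3.2), *and replace* (K1) *by $K=\lceil n^{1/2}\log n\rceil$. Then the conclusions of* (ii) *hold even if the links in* (M2) *are only $\mathscr C^2$.*

The next result shows that the rate in (i) and the strict inequality in (ii) are necessary. A *model* is a specification of $g$, $\beta$ and the error laws.

**THEOREM 4.2.** *Suppose that $t_{i+1}-t_i\ge c_*/n$ for some $c_*>0$. Let $\beta_0$ be fixed, and let $g_0$ be a fixed Lipschitz function with values in the interior of $J$. Assume that $(g_0,\beta_0)$ satisfies* (M2) *and* (M4), *and that*
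$$V(g_0(t),\beta_0)>0,\qquad \Omega(g_0(t),\beta_0)\ne0,\qquad 0\le t\le1.$$
*Fix $\alpha\in(0,1]$ and $\varepsilon>0$. For large $n$ there are finite sets $\mathcal M_n$ of models, in each of which $g-g_0$ has $\alpha$-Hölder constant at most $\varepsilon$, with the following properties.*

(i) *Every sequence of models chosen from the $\mathcal M_n$ satisfies* (M1)–(M5) *and has bounded error moments of every order. Along it, $g\to g_0$ uniformly and $\beta\to\beta_0$.*

(ii) *For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \max_{\mathcal M_n}\ \Pr\{|\check\beta-\beta|\ge c\,(n^{-1/2}+n^{-N\alpha})\}>0 .$$

(iii) *If $\alpha\le1/\{m(m+3)\}$, no estimator is asymptotically centred normal along all these sequences.*

We turn to efficiency for $m=1$. Since ties in the design are allowed, this includes replicated experiments with $\alpha>1/4$. For fixed $g$ and $\beta$, a *local alternative* is a sequence of models with parameter $\beta+\kappa/\sqrt n$ and mean $g+v/\sqrt n$, where $\kappa\in\mathbb R^p$ and $v$ is a polynomial. In it, the law of each response has density $1+O(n^{-1/2})$, uniformly, with respect to its original law. An estimator is *regular* if $\sqrt n$ times its error has the same limit law under all local alternatives.

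Abbreviate $\mu_k=\mu_k(t,g(t))$, and evaluate $V$, $V'$ and $\dot V$ at $(g(t),\beta)$. Put
$$\mathbf C(t)=\begin{pmatrix}V&\mu_3\\ \mu_3&\mu_4-V^2\end{pmatrix},\qquad \tau^2(t)=\mu_4-V^2-2V'\mu_3+V'^2V. \tag{4.2}$$

**THEOREM 4.3.** *Let $m=1$ and assume* (M1)–(M5) *with $\alpha>1/4$. Let $\beta$ and $g$ be fixed, with $g$ continuous and valued in the interior of $J$. Suppose that the empirical distribution of the design converges weakly to $F$, and that $\mathbf C(t)$ is nonsingular for all $t$. Put*
$$\mathcal I=\int\frac{\dot V\dot V^T}{\tau^2}\,dF .$$
*If* (W2) *is used with $\tau_0^2\le\min_t\tau^2(t)$, and* (K1) *holds with $M\to\infty$, then $\hat\beta$ is regular with limit law $\mathscr N(0,\mathcal I^{-1})$. If the limit law of any regular estimator has a covariance matrix, that matrix is at least $\mathcal I^{-1}$.*

The estimator of Müller and Zhao with weight function $q(\cdot)$ has the covariance $\lim\Sigma_n$ that corresponds to $q_i=q(t_i)G'(\sigma^2(t_i))^2$. Theorem 4.3 thus achieves from the data what their estimator achieves with the unknown optimal weights. In making this comparison, the term in $\mu_3$ in their (4.6) should be read with a minus sign, as their expansion (7.14) shows.

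It remains to check that $D$ and $\Omega$ are nonzero in models of interest.

**PROPOSITION 4.4.** *Fix $m\ge1$. The functions $D(\cdot,\beta)$ and $\Omega(\cdot,\beta)$ have only finitely many zeros in each of the following cases:*

(i) *$V(x,\beta)=\exp(\theta_0+\theta_1x)$ with $\theta_1\ne0$;*

(ii) *$V(x,\beta)=e^{\theta_0}x^{\theta_1}$ for $x>0$, with $\theta_1$ outside a finite set that depends only on $m$.*

In these cases (M4) holds for fixed $\beta$ and every fixed continuous nonconstant $g$, provided that the design has a positive limiting density. Indeed, the range of $g$ then contains an interval on which $D\neq0$. If the design is also separated, Theorem 4.2 applies to every nonconstant Lipschitz $g_0$ whose range lies in the interior of $J$ and avoids the zeros of $\Omega$.

## 5. Testing for heteroscedasticity

Put
$$\hat A=-\dot S_n(\hat\beta),\qquad \hat B=\frac1n\sum_i\hat a_i\hat a_i^T\psi_i(\hat u_i,\hat\beta)^2,\qquad \hat\Sigma=\hat A^{-1}\hat B(\hat A^{-1})^T,$$
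where $\dot S_n$ is the Jacobian of $S_n$. For an $r\times p$ matrix $\Xi$ of rank $r$, the Wald statistic for the hypothesis $\Xi\beta=\zeta$ is
$$T_n=n(\Xi\hat\beta-\zeta)^T(\Xi\hat\Sigma\Xi^T)^{-1}(\Xi\hat\beta-\zeta).$$

**THEOREM 5.1.** *Assume the conditions of Theorem* 4.1(ii) *or* (iii), *and let $\Sigma_n$ tend to a nonsingular $\Sigma$. Then $\hat\Sigma\to_P\Sigma$. If $\sqrt n(\Xi\beta-\zeta)\to\kappa$, then*
$$T_n\to_{\mathscr L}\chi_r^2\big(\kappa^T(\Xi\Sigma\Xi^T)^{-1}\kappa\big).$$
*In particular, the null limit is the central $\chi^2_r$ law.*

When $H_0\equiv1$, homoscedasticity is the hypothesis $\theta_1=\dots=\theta_{p-1}=0$. Under it, $D=1$ for $m\le2$. Theorem 5.1 therefore gives a test with power against root-$n$ alternatives for $\alpha>1/4$ with single responses, and for $\alpha>1/10$ with duplicates. For $m\ge3$ we have $D=0$ under homoscedasticity, so (M4) fails. This hypothesis should then be tested by applying the construction for $m=2$ to two of the replicates.

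## 6. Auxiliary results and proofs of Theorems 4.1 and 5.1

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$ or $i$. Let $Y_i=\sum_{j+l\le m}|\langle x^jw^l\rangle_i|$. Each summand is bounded by an average of products of at most $m$ independent factors whose squares are uniformly integrable. Hence the $Y_i^2$ are uniformly integrable.

The partial derivatives of $\psi_i$ of orders $0,\dots,N+1$ are bounded by $CY_i$. They have modulus of continuity $Y_i\varpi(\cdot)$, where $\varpi$ is bounded and nonrandom and $\varpi(0+)=0$. Moreover,
$$E\,\partial_u^k\psi_i(g_i,\beta)=0\quad(0\le k<N),\qquad E\,\partial_b\psi_i(g_i,\beta)=-D_i\dot V_i. \tag{6.1}$$
The first identity holds because $E\psi_i(u,\beta)$ is a smooth function of $u$ that is $O(|u-g_i|^N)$, by (2.2). The second follows by differentiating $Q_{u,b}(u,W(u,b))=0$ in $b$.

We shall use the following weak law, which is proved by truncation and Chebyshev's inequality. Averages of $k$ independent centred variables from a uniformly integrable family tend to zero in $L^1$ as $k\to\infty$, uniformly in the choice of the variables.

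Let $\Delta_i$ and $d_i$ be the oscillations of $(g_l)$ over the long and the short block containing $i$. Put
$$e_i=|\hat u_i-g_i|,\qquad \eta_i=e_i+d_i+|\hat a_i-a_i| .$$
All these quantities, and also $\hat a_i$, are bounded by a constant.

**LEMMA 6.1.** *For fixed $r>0$,*
$$\frac1n\sum_i\Delta_i^r\le C(K/n)^{\min(r\alpha,1)},\qquad \frac1n\sum_id_i^r\le C(M/n)^{\min(r\alpha,1)} .$$

PROOF. Apply (M3) to the points at which $(g_l)$ is largest and smallest in each long block. This gives $\sum_i\Delta_i^{1/\alpha}\le2KL$. Now use Jensen's inequality if $r\alpha\le1$, and boundedness otherwise. The proof for $d_i$ is the same. □

**LEMMA 6.2.** *If $K\to\infty$ and $(K+M)/n\to0$, then*
$$Ee_i^r\le C(K^{-r/2}+\Delta_i^r),\qquad 1\le r\le N+1. \tag{6.2}$$
*Furthermore, $\tilde\beta^s-\beta\to_P0$ and $n^{-1}\sum_iE\eta_i^2\to0$.*

PROOF. Let $i\in I$ and $s\in\{0,1\}$. The $2N+1$ averages that define $\hat u(I,s)$ are independent. Each has variance at most $C/K$ and mean within $\Delta_i$ of $g_i$. If their median differs from $g_i$ by more than $\Delta_i+zK^{-1/2}$, so do at least $N+1$ of them. By Chebyshev's inequality this has probability at most $Cz^{-2(N+1)}$. Projection onto $J$ does not increase the error. Integration in $z$ gives the bound in (6.2) for $|\hat u(I,s)-g_i|$, for either $s$.

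Also $E\{\hat w(I,s)-W(g_i,\beta)\}^2\le C(K^{-1}+\Delta_i^2)$. By Lemma 6.1, the criterion that defines $\tilde\beta^s$ is $o_p(n)$ at $\beta$, and therefore also at $\tilde\beta^s$. Since $W$ is Lipschitz, the triangle inequality gives
$$\frac1n\sum_i\{V(g_i,\tilde\beta^s)-V(g_i,\beta)\}^2\to_P0 .$$
By (M2), $|V(x,b)-V(x,\beta)|\ge c|(b-\beta)^TH(x)|$. As $D$ is bounded, (M4) yields $\tilde\beta^s-\beta\to_P0$.

For the last assertion, draw $i$ uniformly from $\{1,\dots,n\}$, independently of the data. By boundedness it is enough to show that $\eta_i\to_P0$. We know that $e_i$, $d_i$, $\Delta_i$ and $\tilde\beta_i-\beta$ tend to zero in probability. Since $D\dot V$ is uniformly continuous, it only remains to show that $\hat\tau_i^2-\tau_i^2\to_P0$ under (W2).

For $i\in I^s$, write "ave" for the average over $l\in I^{1-s}$. Then
$$\big|\hat\tau_i-\{\operatorname{ave}(\psi_l^0)^2\}^{1/2}\big|\le C(e_i+\Delta_i+|\tilde\beta_i-\beta|)\{\operatorname{ave}Y_l^2\}^{1/2}\to_P0 .$$
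The weak law gives $\operatorname{ave}\{(\psi_l^0)^2-\tau_l^2\}\to_P0$. By (3.1) and (M5), $\tau_l^2$ is a fixed uniformly continuous function of $(t_l,g_l,\beta)$, up to a uniform $o(1)$. The oscillations of $g_l$ and $t_l$ over $I$ tend to zero in probability, by Lemma 6.1 applied to $g$ and to the identity function. Hence $\operatorname{ave}\tau_l^2-\tau_i^2\to_P0$. □

The next lemma is the main step.

**LEMMA 6.3.** *Under the assumptions of Theorem* 4.1,
$$E\Big|S_n(\beta)-\frac1n\sum_ia_i\psi_i^0\Big|\le CM^{N+1}n^{-N\alpha}+Cn^{-1/2}\{M^{-1/2}+o(1)\}.$$

PROOF. It is enough to treat the sum over one half sample. Condition on the other half, and write $E_*$ and $\|\cdot\|_*$ for the conditional mean and $L^2$ norm. The quantities $\hat u_i$, $\hat a_i$, $e_i$ and $\eta_i$ are now constants.

*Change of centre.* Differentiation gives $U_{ik}'=-kU_{i,k-1}$. Hence, for every polynomial $T$ of degree at most $N$, the sum $\sum_{k=0}^NT^{(k)}(u)U_{ik}(u)/k!$ has derivative zero in $u$. Take for $T$ the Taylor polynomial $T_i$ of degree $N$ of $\psi_i(\cdot,\beta)$ at $\hat u_i$, and move $u$ from $\hat u_i$ to $g_i$. This gives
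$$\Psi_i(\beta)=\sum_{k=0}^N\Gamma_{ik}U_{ik}(g_i),\qquad \Gamma_{ik}=T_i^{(k)}(g_i)/k!. \tag{6.3}$$
Conditionally, $\Gamma_{ik}$ depends only on the responses with index $i$. By Taylor's theorem,
$$|\Gamma_{ik}-\partial_u^k\psi_i(g_i,\beta)/k!|\le CY_ie_i^{N+1-k}.$$
Together with (6.1), this shows that
$$\|\Gamma_{ik}\|_*\le C,\qquad \|\Gamma_{i0}-\psi_i^0\|_*\le Ce_i,\qquad |E_*\Gamma_{ik}|\le Ce_i^{N+1-k}\quad(k<N). \tag{6.4}$$

*Bias.* The two factors in each term of (6.3) are conditionally independent, and $|E_*U_{ik}(g_i)|\le d_i^k$. Therefore
$$|E_*\Psi_i(\beta)|\le C\Big(\sum_{k<N}e_i^{N+1-k}d_i^k+d_i^N\Big)\le C(e_i^{N+1}+d_i^N).$$
By (6.2) and Lemma 6.1, the expected average of the right side is at most
$$C\{K^{-(N+1)/2}+(K/n)^{(N+1)\alpha}+K/n+(M/n)^{N\alpha}+M/n\}.$$
By (K1) and $N\ge2$, this is at most
$$C\{(Mn)^{-1/2}+M^{N+1}n^{-N\alpha}+Mn^{-2/3}\}. \tag{6.5}$$

*Variance.* Put $\bar\delta_A=\prod_{l\in A}(\bar y_l-g_l)$. Expanding the products in $U_{ik}(g_i)$ gives
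$$U_{ik}(g_i)=\sum_{A\subset\mathcal S_i,\ |A|\le k}\gamma_{ikA}\,\bar\delta_A$$
with nonrandom coefficients satisfying
$$|\gamma_{ikA}|\le\binom{|\mathcal S_i|-|A|}{k-|A|}\binom{|\mathcal S_i|}{k}^{-1}d_i^{k-|A|}\le CM^{-|A|}d_i^{k-|A|}.$$
Hence $\hat a_i\Psi_i(\beta)-a_i\psi_i^0=\sum_{A\subset\mathcal S_i}X_{iA}\bar\delta_A$, where
$$X_{iA}=\hat a_i\sum_{k=|A|}^N\gamma_{ikA}\Gamma_{ik}-1\{A=\emptyset\}\,a_i\psi_i^0 .$$
Conditionally, $X_{iA}$ depends only on the responses with index $i$, and it is zero for $|A|>N$. From (6.4),
$$\|X_{iA}\|_*\le CM^{-|A|},\qquad \|X_{i\emptyset}\|_*\le C\eta_i,\qquad |E_*X_{i\{l\}}|\le C\eta_i/M. \tag{6.6}$$
For the last bound, the term $k=1$ is covered by (6.4) because $N\ge2$, and the terms $k\ge2$ contain a factor $d_i$.

Let $\mathcal G$ be the intersection of a short block with the half sample, so that $|\mathcal G|\le M$. We use the decomposition of Hoeffding (1948):
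$$\sum_{i\in\mathcal G}\{\hat a_i\Psi_i(\beta)-a_i\psi_i^0\}=\sum_{A\subset\mathcal G}R_A,$$
$$R_A=\sum_{i\in\mathcal G\setminus A}(E_*X_{iA})\bar\delta_A+\sum_{i\in A}\big(X_{i,A\setminus\{i\}}-E_*X_{i,A\setminus\{i\}}\big)\bar\delta_{A\setminus\{i\}} .$$
The term $R_A$ depends only on the responses with indices in $A$, and it integrates to zero over the responses with any one of these indices. The $R_A$ are therefore orthogonal, and $R_\emptyset$ is the conditional mean. By (6.6),
$$\|R_{\{l\}}\|_*\le C\Big(\eta_l+M^{-1}\sum_{i\in\mathcal G}\eta_i\Big),\qquad \|R_A\|_*\le CM^{1-|A|}.$$
There are at most $M^k$ sets of size $k$, and $R_A=0$ for $|A|>N+1$. Consequently,
$$\sum_{A\ne\emptyset}\|R_A\|_*^2\le C\sum_{i\in\mathcal G}\eta_i^2+C\sum_{k=2}^{N+1}M^{2-k}\le C\Big(\sum_{i\in\mathcal G}\eta_i^2+1\Big).$$
Different short blocks are conditionally independent, and there are at most $n/M$ of them. So the total conditional variance is at most $C(\sum_i\eta_i^2+n/M)$. By Lemma 6.2, its expectation is at most $o(n)+Cn/M$. Combining this with (6.5) proves the lemma. □

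**LEMMA 6.4.** *Under the assumptions of Theorem* 4.1,
$$\sup_{b\in\mathcal B,\ |b-\beta|\le\rho}\|\dot S_n(b)+A_n\|\le\varpi(\rho)\,O_p(1)+o_p(1),$$
*where the $O_p$ and $o_p$ terms do not depend on $\rho$.*

PROOF. Condition as before. We have $\|U_{ik}(\hat u_i)\|_*\le C$ and $|E_*U_{ik}(\hat u_i)|\le(e_i+d_i)^k$. For $|b-\beta|\le\rho$,
$$\|\dot S_n(b)-\dot S_n(\beta)\|\le C\varpi(\rho)\,\frac1n\sum_iY_i\sum_k|U_{ik}(\hat u_i)|,$$
and the average on the right has bounded expectation. By (6.1),
$$E_*\partial_b\Psi_i(\beta)=-D_i\dot V_i+O(\varpi(e_i)+e_i+d_i).$$
Also $\|\partial_b\Psi_i(\beta)\|_*\le C$. Independence between short blocks shows that the contribution of one half sample to $\dot S_n(\beta)$ has conditional variance $O(M/n)$. Lemma 6.2 now gives
$$\dot S_n(\beta)=-\frac1n\sum_ia_iD_i\dot V_i^T+o_p(1)=-A_n+o_p(1).\qquad\square$$

PROOF OF THEOREM 4.1. The $q_i$ are bounded above and away from zero, and $\dot V_i=(G^{-1})'(\beta^TH(g_i))H(g_i)$. By (M2) and (M4), $A_n$ and $A_n^{-1}$ are bounded. Lemma 6.3 gives
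$$S_n(\beta)=O_p(n^{-1/2}+M^{N+1}n^{-N\alpha})=o_p(1).$$

Given $\epsilon>0$, Lemmas 6.2 and 6.4 provide a $\rho>0$ with the following property. The ball $|b-\beta|\le\rho$ lies in $\mathcal B$, and for large $n$, with probability at least $1-\epsilon$,
$$\sup_{|b-\beta|\le\rho}\|\mathrm{Id}+A_n^{-1}\dot S_n(b)\|\le\tfrac12,\qquad |A_n^{-1}S_n(\beta)|<\rho/8,\qquad |\tilde\beta^0-\beta|<\rho/4 .$$
On this event, $b\mapsto b+A_n^{-1}S_n(b)$ is a contraction of the ball into itself. So $S_n$ has exactly one zero in the ball, at distance at most $2|A_n^{-1}S_n(\beta)|$ from $\beta$. This zero is within $\rho/2$ of $\tilde\beta^0$, while every other zero is farther than $3\rho/4$ from $\tilde\beta^0$. It therefore equals $\hat\beta$, which proves (i).

Integrating $\dot S_n$ along the segment from $\beta$ to $\hat\beta$ gives, with probability tending to one,
$$S_n(\beta)=\{A_n+o_p(1)\}(\hat\beta-\beta).$$
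Under the conditions of (ii), the bound in Lemma 6.3 is $o(n^{-1/2})$, and (4.1) follows. The vectors $a_i\psi_i^0$ are independent and centred, and their squared norms are uniformly integrable. Lindeberg's theorem therefore applies along every subsequence on which the bounded matrices $\Sigma_n$ converge. This proves (ii).

In (iii), the coefficients in (3.1) are $\mathscr C^1$ in $(u,b)$, and (2.2) holds with $N=2$. This is all that (6.1) and Lemmas 6.2 and 6.4 require when only the term $k=0$ is present. Lemma 6.3 is replaced by a direct argument. Within one half sample, the variables $\hat a_i\psi_i(\hat u_i,\beta)-a_i\psi_i^0$ are conditionally independent, with norms $O(\eta_i)$ and means $O(e_i^2)$. Since $\Delta_i\le C(K/n)^\alpha$, (6.2) gives
$$Ee_i^2\le C\{K^{-1}+(K/n)^{2\alpha}\}=o(n^{-1/2}).$$
Thus $S_n(\beta)=n^{-1}\sum_ia_i\psi_i^0+o_p(n^{-1/2})$, and the rest of the proof is unchanged. □

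PROOF OF THEOREM 5.1. Lemma 6.4 gives $\hat A-A_n\to_P0$. Next,
$$|\hat a_i\psi_i(\hat u_i,\hat\beta)-a_i\psi_i^0|\le CY_i(\eta_i+|\hat\beta-\beta|).$$
Since $Y_i$ is independent of $\eta_i$, Lemma 6.2 shows that the average square of the right side is $o_p(1)$. The Cauchy–Schwarz inequality and the weak law give $\hat B-B_n\to_P0$. Hence $\hat\Sigma\to_P\Sigma$. The limit of $T_n$ follows from Theorem 4.1 and Slutsky's lemma. □

## 7. Proofs of Theorems 4.2 and 4.3 and Proposition 4.4

We first construct response laws that are affine in their first two moments.

**LEMMA 7.1.** *Consider a family of random variables $y$, each with its own mean $u$ and variance $\sigma^2$, and put $X=(y-u,\ (y-u)^2-\sigma^2)^T$. Suppose that the $|X|^2$ are uniformly integrable and that the matrices $\mathbf C=EXX^T$ have eigenvalues bounded away from zero. For every $\epsilon>0$ there are uniformly bounded functions $\phi=\phi(y)$ with*
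$$E\phi=0,\qquad E\phi X^T=\mathrm{Id},\qquad \|E\phi\phi^T-\mathbf C^{-1}\|\le\epsilon .$$
*If $z(x,w)=(x-u,\ w-2ux+u^2-\sigma^2)^T$ is sufficiently small, then*
$$1+z(x,w)^T\phi(y) \tag{7.1}$$
*is a probability density with respect to the law of $y$. Its first two moments are $x$ and $w$.*

PROOF. Let $X^\circ$ be the centred version of $X1\{|X|\le\Lambda\}$. As $\Lambda\to\infty$, both $EX^\circ X^T$ and $EX^\circ X^{\circ T}$ tend to $\mathbf C$, uniformly over the family. Take $\phi=(EX^\circ X^T)^{-1}X^\circ$ with $\Lambda$ large. Under (7.1), the mean of $X$ is $z(x,w)$, which is the last assertion. □

**LEMMA 7.2.** *Let $J_0$ be a compact subset of the interior of $J$ on which $\Omega(\cdot,\beta_0)\ne0$. There are $h_0,c>0$ with the following property. Let $u\in J_0$, $0<h\le h_0$ and $|b-\beta_0|\le ch^N$, and put $x_k=u+kh/N$. Then there is a probability vector $(\pi_0,\dots,\pi_N)$ such that*
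$$\sum_{k=0}^N\pi_kP(x_k,W(x_k,\beta_0))=\frac1{N+1}\sum_{k=0}^NP(x_k,W(x_k,b))\quad\text{for all }P\in\mathcal P_m. \tag{7.2}$$

PROOF. Fix a norm on $\mathcal P_m$ and write $f_P(x)=P(x,W(x,\beta_0))$. Since $\Omega\ne0$ on the compact set $J_0$,
$$\|P\|\le C\max_{k\le N}|f_P^{(k)}(u)/k!| .$$
The divided difference $f_P[x_0,\dots,x_k]$ differs from $f_P^{(k)}(u)/k!$ by at most $Ch\|P\|$. Its absolute value is at most $Ch^{-k}\max_l|f_P(x_l)|$. For small $h_0$ it follows that
$$\|P\|\le Ch^{-N}\max_l|f_P(x_l)| .$$
So $P\mapsto(f_P(x_0),\dots,f_P(x_N))$ is an isomorphism whose inverse has norm at most $Ch^{-N}$. Every linear functional $\lambda$ on $\mathcal P_m$ can thus be written as $\lambda(P)=\sum_kr_kf_P(x_k)$, with $\sum_k|r_k|\le Ch^{-N}\|\lambda\|$.

Apply this to
$$\lambda(P)=\frac1{N+1}\sum_k\{P(x_k,W(x_k,b))-f_P(x_k)\}.$$
Here $\|\lambda\|\le C|b-\beta_0|$, and $\sum_kr_k=\lambda(1)=0$. For small $c$, the numbers $\pi_k=(N+1)^{-1}+r_k$ are nonnegative and satisfy (7.2). □

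PROOF OF THEOREM 4.2. Put $h=\varepsilon(c_*/n)^\alpha$. Let $\beta_1=\beta_0+ch^N\nu$, where $\nu$ is a unit vector and $c$ is given by Lemma 7.2 for $J_0=g_0([0,1])$.

For each $(k_1,\dots,k_n)\in\{0,\dots,N\}^n$, define $g$ by $g(t_i)=g_0(t_i)+k_ih/N$. Interpolate $g-g_0$ linearly between the design points, and extend it by constants outside them. Then
$$|(g-g_0)(t)-(g-g_0)(t')|\le h\min(1,n|t-t'|/c_*)\le\varepsilon|t-t'|^\alpha .$$

Apply Lemma 7.1 to the normal laws with mean $g_0(t_i)$ and variance $V(g_0(t_i),\beta_0)$, and denote the resulting functions by $\phi_i$ and $z_i$. For $\beta\in\{\beta_0,\beta_1\}$ and $g$ as above, let the responses be independent, and let $y_{ij}$ have the density (7.1) with $(x,w)=(g_i,W(g_i,\beta))$. This is possible for large $n$, because $z_i=O(h)$.

Let $\mathcal M_n$ consist of these models and of two models with normal errors, mean $g_0$, and parameters $\beta_0$ and $\beta_0+\nu/\sqrt n$. The densities (7.1) are uniformly $1+O(h)$. Hence all error moments are bounded, and (M1) and (M5) hold. Conditions (M2) and (M3) are immediate, and (M4) follows by continuity. This proves (i).

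Under $\beta_1$, draw the $k_i$ independently and uniformly. Under $\beta_0$, draw them independently from the vectors $\pi$ that Lemma 7.2 gives for $u=g_0(t_i)$ and $b=\beta_1$. The joint density of the responses at $t_i$ is
$$\prod_{j=1}^m\{1+z_i(x,w)^T\phi_i(y_{ij})\}.$$
For fixed responses this is a polynomial of degree at most $m$ in $(x,w)$. By (7.2), the two mixtures agree at each design point. By independence, *the two mixture laws of the whole sample are identical*.

It follows that every estimator errs by at least $|\beta_1-\beta_0|/2$ with probability at least $1/2$ in some model of $\mathcal M_n$. This distance is a constant multiple of $n^{-N\alpha}$. The two normal models have bounded Kullback–Leibler divergence, so the sum of the error probabilities of any test between them is bounded away from zero. This gives the term $n^{-1/2}$ and proves (ii).

For (iii), note that $\sqrt n|\beta_1-\beta_0|\ge c'$ for some $c'>0$. Suppose that $\check\beta$ is asymptotically centred normal along every sequence from the $\mathcal M_n$. Choosing a worst model for each $n$ shows that $\sqrt n\,\nu^T(\check\beta-\beta)$ is asymptotically tight uniformly over $\mathcal M_n$, and that the expectation of its hyperbolic tangent tends to zero uniformly.

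Let $Z_n=\sqrt n\,\nu^T(\check\beta-\beta_0)$. Under the common mixture law, $Z_n$ is then tight, and
$$0\le E\{\tanh Z_n-\tanh(Z_n-c')\}\le E\{\tanh Z_n-\tanh(Z_n-\sqrt n|\beta_1-\beta_0|)\}\to0 .$$
But $\tanh z-\tanh(z-c')$ is positive and continuous in $z$, so this contradicts tightness. □

PROOF OF THEOREM 4.3. Every local alternative satisfies (M1)–(M5), after an adjustment of the constants. Along it, $\max_i|\tau_i^2-\tau^2(t_i)|\to0$ by (3.1) and (4.2). Hence $A_n$ and $B_n$ both tend to $\mathcal I$, which is nonsingular by (M4). Theorem 4.1(ii) gives the first assertion.

For the bound, let $v$ be an $\mathbb R^p$-valued polynomial, and apply Lemma 7.1 to the true response laws. For $\kappa\in\mathbb R^p$, give the $i$th response the density (7.1) with
$$x=g_i+\kappa^Tv(t_i)/\sqrt n,\qquad w=W(x,\beta+\kappa/\sqrt n).$$
This is a local alternative. We have $z_i=n^{-1/2}R(t_i)\kappa+O(n^{-1})$, where $R$ is the $2\times p$ matrix with rows $v^T$ and $V'v^T+\dot V^T$. Since the $\phi_i$ are uniformly bounded and centred, the log likelihood ratio is
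$$\kappa^T\frac1{\sqrt n}\sum_iR(t_i)^T\phi_i-\frac12\kappa^T\mathcal I_n\kappa+o_p(1),\qquad \mathcal I_n=\frac1n\sum_iR(t_i)^TE(\phi_i\phi_i^T)R(t_i).$$
Along a subsequence, $\mathcal I_n$ tends to a limit $\mathcal I_*$, and the normalized sum tends in law to $\mathscr N(0,\mathcal I_*)$.

For the continuous function $v^*=(\mu_3-V'V)\dot V/\tau^2$, direct calculation gives
$$R=\mathbf C\,(-V',1)^T\,\dot V^T/\tau^2,\qquad R^T\mathbf C^{-1}R=\dot V\dot V^T/\tau^2 .$$
By taking $v$ uniformly close to $v^*$ and $\epsilon$ small in Lemma 7.1, we can make $\mathcal I_*$ arbitrarily close to $\mathcal I$.

The convolution theorem of Hájek (1970) states that, under such a likelihood expansion with $\mathcal I_*$ nonsingular, the limit law of a regular estimator is the convolution of $\mathscr N(0,\mathcal I_*^{-1})$ with another probability law. Its covariance matrix is therefore at least $\mathcal I_*^{-1}$. Now let $\mathcal I_*\to\mathcal I$. □

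PROOF OF PROPOSITION 4.4. Regard $D$ and $\Omega$ as polynomials in $c_2,\dots,c_N$. We first show that neither vanishes at $c_k=1/k!$. These are the coefficients of the curve $w=e^x$ at $u=0$.

*Step 1: the Wronskian.* Let
$$\Pi(z)=\prod_{j=0}^m(z-j)^{m+1-j},$$
which has degree $N+1$. The functions $x^le^{jx}$ with $j+l\le m$ form a fundamental system for the equation $\Pi(d/dx)f=0$. Their Wronskian is nonzero, and so $\Omega\ne0$. Consequently, the polynomials $P\in\mathcal P_m$ with $P(x,e^x)=O(x^N)$ are exactly the multiples of $Q$, and $Q\neq0$.

*Step 2: the cofactor.* For $m=1$ we have $D=1$, so let $m\ge2$. We use Hermite's classical residue formula for approximation of exponentials:
$$\sum_{j=0}^m\operatorname{Res}_{z=j}\frac{e^{xz}}{\Pi(z)}=\sum_{j=0}^mL_j(x)e^{jx},\qquad \deg L_j\le m-j .$$
The $k$th derivative of this function at zero is the sum of the residues of $z^k/\Pi(z)$. That sum is $0$ for $k<N$ and $1$ for $k=N$. Hence $Q$ is a nonzero multiple of $\sum_jL_j(x)w^j$, and $D$ is a nonzero multiple of $\sum_jj\rho_j$. Here $\rho_j=L_j(0)$ is the coefficient of $z^{m-j}$ in
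$$\prod_{j'\ne j}(z+j-j')^{-(m+1-j')} .$$

We show that $\sum_jj\rho_j\ne0$ by using a prime $\ell$ with $2m/3<\ell\le m$. For $m\le37$, one of $2,3,5,7,11,17,23,31$ is such a prime. For larger $m$, use the theorem of Nagura (1952) that there is a prime strictly between $k$ and $6k/5$ for every integer $k\ge25$, with $k=\lceil2m/3\rceil$. Let "ord" denote the $\ell$-adic valuation.

Since $2\ell>m$, each $j$ has at most one partner $j'\ne j$ in $\{0,\dots,m\}$ with $j'\equiv j\pmod\ell$, and then $|j-j'|=\ell$. If $j$ has no partner, then $\operatorname{ord}\rho_j\ge0$. If it has a partner $j'$, then
$$\rho_j=\sum_{k=0}^{m-j}\binom{-(m+1-j')}{k}(j-j')^{-(m+1-j')-k}\,\vartheta_{m-j-k},$$
where the $\vartheta_k$ are the Taylor coefficients of the product of the remaining factors. They satisfy $\operatorname{ord}\vartheta_k\ge0$ and $\operatorname{ord}\vartheta_0=0$. Thus
$$\operatorname{ord}\rho_j\ge-(2m+1-j-j'),$$
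with equality if the binomial coefficient for $k=m-j$ is prime to $\ell$.

For $j=\ell$ and $j'=0$, that coefficient is $\pm(m+1)\cdots(2m-\ell)/(m-\ell)!$. The factors in the numerator, if any, lie strictly between $\ell$ and $2\ell$. Hence
$$\operatorname{ord}(\ell\rho_\ell)=-(2m-\ell)<0 .$$
Every other $j\ge1$ that has a partner satisfies $j+j'\ge\ell+2$, so that $\operatorname{ord}(j\rho_j)\ge-(2m-\ell-1)$. The sum $\sum_jj\rho_j$ therefore has exactly one term of least valuation, and it is nonzero.

*Step 3: the two models.* The substitution $c_k\mapsto\lambda\varrho^kc_k$ multiplies $[\xi^j\omega^l]_k$ by $\lambda^l\varrho^{k-j}$. This is a row factor times a column factor. So the substitution multiplies each of $D$ and $\Omega$ by a fixed monomial in $\lambda$ and $\varrho$.

In case (i), multiply $c_k$ by $\theta_1^{2-k}$. In case (ii), multiply it by $u^{k-2}$. For $k\ge2$ the coefficients become $1\{k=2\}+z\gamma_k$, where
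$$\text{(i)}\quad \gamma_k=\frac1{k!},\ \ z=\theta_1^2V(u,\beta);\qquad\qquad\text{(ii)}\quad\gamma_k=\binom{\theta_1}{k},\ \ z=\frac{V(u,\beta)}{u^2}.$$
The map $u\mapsto z$ is injective, provided that $\theta_1\ne2$ in case (ii). After the rescaling, $D$ and $\Omega$ are polynomials in $z$. By homogeneity in $\lambda$, their coefficients of highest possible degree are $D(\gamma)$ and $\Omega(\gamma)$.

In case (i) these coefficients are nonzero by Steps 1 and 2. In case (ii) they are polynomials in $\theta_1$. They are not identically zero, by homogeneity in $\varrho$ and because $\theta_1^{-k}\binom{\theta_1}{k}\to1/k!$ as $\theta_1\to\infty$. They therefore vanish for only finitely many $\theta_1$. Apart from these values, $D$ and $\Omega$ vanish for only finitely many $z$, and hence for only finitely many $u$. □

## References

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

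BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

BONHOMME, S., JOCHMANS, K., NEWEY, W. K. and WEIDNER, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

CARROLL, R. J. and WANG, Y. (2008). Nonparametric variance estimation in the analysis of microarray data: a measurement error approach. *Biometrika* **95** 437–449.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

GHYS, É., TABACHNIKOV, S. and TIMORIN, V. (2013). Osculating curves: around the Tait–Kneser theorem. *Math. Intelligencer* **35** 61–66.

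HÁJEK, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KOTEKAL, S. and KUNDU, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

LIAN, H., LIANG, H. and CARROLL, R. J. (2015). Variance function partially linear single-index models. *J. Roy. Statist. Soc. Ser. B* **77** 171–194.

MÜLLER, H.-G. and ZHAO, P.-L. (1995). On a semiparametric variance function model and a test for heteroscedasticity. *Ann. Statist.* **23** 946–967.

NAGURA, J. (1952). On the interval containing at least one prime number. *Proc. Japan Acad.* **28** 177–181.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

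SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

TONG, T., MA, Y. and WANG, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19** 1839–1854.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

WANG, Y., MA, Y. and CARROLL, R. J. (2009). Variance estimation in the analysis of microarray data. *J. Roy. Statist. Soc. Ser. B* **71** 425–445.

WATERMAN, R. P. and LINDSAY, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83** 1–13.
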